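# Positive Interpolation of Fourier Data: Interior Data Points and Odd Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Lambda$ be a symmetric set of nonzero integers and let $1<q<\infty$. We ask when the cone of data $(\hat y(n))_{n\in\Lambda}$ of nonnegative functions $y\in L_q$ has an interior point in the space of data of all real $L_q$-functions. For $q=2$ this happens exactly when the positive part formula for the best constrained approximation holds for all admissible data. We construct a set $\Lambda$ for which interior data points exist if and only if

$$q=\tfrac32,\ \tfrac54,\ \tfrac76,\ \ldots.$$

We also show that, for odd $r\ge3$, the absence of $r$-term zero sums in $\Lambda$ guarantees interior data points for $q=\frac32,\frac54,\ldots,\frac r{r-1}$, and guarantees them for no other $q\in(1,\infty)$.

*AMS classification:* Primary 41A29; Secondary 42A15, 42A55, 41A65.

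*Key words and phrases:* Data cone, Best constrained interpolation, Positive part, Sum-free spectrum, Hermite polynomials.

## 1. Introduction

Many problems of shape-preserving approximation reduce to finding the best approximation $P_K(x)$ to a function $x\in L_2$ from a set

$$K=\{y\in C\mid Ay=d\},$$

where $C$ is the cone of nonnegative functions and $A$ records linear measurements. For finitely many measurements, and under a qualification on $d$, the solution is a positive part $(x+A^*\lambda)_+$; see [15] and [16]. Chui, Deutsch, and Ward [7] gave the qualification a geometric form: $d$ should be an interior point of the *data cone* $AC$. Their proof that an interior data point yields the conical hull intersection property allows infinitely many measurements. However, the data cone in their one example with infinitely many measurements has empty interior. They also remark that most of their results can be formulated in Banach spaces.

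This suggests a question. When there are infinitely many measurements, when do interior data points exist, and how does their existence depend on the space $L_q$ in which the problem is posed? We consider Fourier measurements $Ay=(\hat y(n))_{n\in\Lambda}$ with $0\notin\Lambda$. Here any finite number of the conditions can be met by a nonnegative function, whatever $q$ is, so the question concerns the infinite system alone.

Two classical kinds of sets have interior data points. Sets that are not van der Corput sets [12], [17] have them for every $q$, and the $\Lambda(p)$-sets of Rudin [18] (see also [6]) have them on a half-line of exponents. One might therefore expect the good exponents to form an interval, as the exponents for which $\Lambda$ is a $\Lambda(p)$-set do. We show that they may instead form the discrete set $\{\frac32,\frac54,\frac76,\ldots\}$, that is, the set of conjugates of the odd integers $p\geq 3$.

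These exponents arise for a simple reason. If $p$ is odd and no $p$ frequencies of a real trigonometric polynomial $g$ add up to zero, then $\int g^p=0$, so $g_+$ and $g_-$ have the same $L_p$-norm. Our main work is to prove that nothing of this balance survives at other exponents. If $r$ is odd and $p\in(1,\infty)$ is not one of $3,5,\ldots,r$, then the ratio $\|g_-\|_p/\|g_+\|_p$ is unbounded among polynomials with no $r$ frequencies adding up to zero.

The closest earlier result known to us concerns the Cayley graphs without short odd cycles of Alon [1] and Alon and Kahale [2]. Their eigenvalue estimates give the analogous unboundedness on the groups $\mathbf Z_2^n$ when $p>r$. They do not give it when $p<r$, which is the range needed here, since we fix $p$ and let $r$ grow. Drury [9] studied interpolation of bounded data by positive measures on Sidon sets. The outcome also recalls the majorant property [3] and Wiener's property for positive definite functions [5], where the distinguished exponents are the even integers.

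Section 2 gives the dual form of the question and its meaning in Hilbert space; the arguments there are of a standard kind. Section 3 contains two approximation results for the Gaussian measure. In Section 4 we use them to remove additive relations from a spectrum while almost preserving $\|g_+\|_p$ and $\|g_-\|_p$. The main theorem is proved in Section 5, and Section 6 lists some consequences and open questions.

Throughout, $1<q<\infty$ and $1/p+1/q=1$. The torus $\mathbf T^m=(\mathbf R/2\pi\mathbf Z)^m$ carries normalized measure, and $\operatorname{spec}g$ is the set of frequencies of a trigonometric polynomial $g$. We write $g_+=\max\{g,0\}$ and $g_-=(-g)_+$. The letter $c$ denotes positive constants that may change from line to line.

## 2. Interior Data Points

A *frequency set* is a nonempty set $\Lambda\subset\mathbf Z\setminus\{0\}$ with $\Lambda=-\Lambda$. Let $L_q$ be the real space $L_q(\mathbf T)$, let $C_q$ be its cone of nonnegative functions, and put $Ay=(\hat y(n))_{n\in\Lambda}$. The data space $Y_q=A(L_q)$ is given the quotient norm. In particular, $Y_2$ consists of the sequences $d\in l_2(\Lambda)$ with $d_{-n}=\overline{d_n}$.

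**Definition.** The *data cone* is $AC_q$. Its elements are called *admissible*, and its interior points in $Y_q$ are called *interior data points*.

Adding a constant to a function does not change its data. Hence the data of every real trigonometric polynomial are admissible, and $AC_q$ is dense in $Y_q$. Let $\mathcal T_\Lambda$ be the space of real trigonometric polynomials with spectrum in $\Lambda$, and set

$$\beta_p(\Lambda):=\sup\{\|g\|_p/\|g_+\|_p \mid 0\ne g\in\mathcal T_\Lambda\}.$$

**Theorem 2.1.** *For a frequency set $\Lambda$ the following statements are equivalent:*

1. *$AC_q$ has an interior point;*
2. *$AC_q=Y_q$;*
3. *$\beta_p(\Lambda)<\infty$.*

*If they hold, then for each $y\in L_q$ there is $z\in C_q$ with $Az=Ay$ and $\|z\|_q\le\beta_p(\Lambda)\|y\|_q$.*

**Proof.** Assume (1) and let $d\in Y_q$. The nonempty open set $d-\operatorname{int}AC_q$ meets the dense set $AC_q$. So $d\in AC_q+AC_q=AC_q$, which gives (2). The converse is clear.

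Assume (2), and let $G=\{g\in\mathcal T_\Lambda\mid\|g_+\|_p\le1\}$. Given $y\in L_q$, choose $z,z'\in C_q$ with $Az=Ay$ and $Az'=-Ay$. For $g\in G$ we have $\langle y,g\rangle=\langle z,g\rangle\le\|z\|_q$, and likewise $-\langle y,g\rangle\le\|z'\|_q$. By the uniform boundedness principle, $G$ is bounded in $L_p$. This is (3).

Assume (3). The functional $g\mapsto\langle y,g\rangle$ on $\mathcal T_\Lambda$ is dominated by the sublinear functional $g\mapsto\beta_p(\Lambda)\|y\|_q\|g_+\|_p$. By the Hahn–Banach theorem it has an extension to $L_p$ with the same bound. The extension is represented by some $z\in L_q$ with $Az=Ay$ and $\|z\|_q\le\beta_p(\Lambda)\|y\|_q$. Since $\langle z,g\rangle\le0$ whenever $g\le0$, we have $z\ge0$. ∎

In Hilbert space these conditions decide whether the formula of [7, Corollary 4.1] extends to the infinite system. (For a fixed $d$, formulas of this kind are characterized in [8].) Write $K(d)=\{y\in C_2\mid Ay=d\}$, and note that $A^*$ maps $Y_2$ isometrically onto the closure $M$ of $\mathcal T_\Lambda$ in $L_2$.

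**Theorem 2.2.** *For $q=2$, the statements of Theorem 2.1 are also equivalent to each of the following:*

4. *for all $d\in AC_2$ and $x\in L_2$, there is $\lambda\in Y_2$ with $P_{K(d)}(x)=(x+A^*\lambda)_+$;*
5. *for all $d\in AC_2$, there is $\lambda\in Y_2$ with $P_{K(d)}(0)=(A^*\lambda)_+$.*

**Proof.** First observe that if $g\in M$ and $(x+g)_+\in K(d)$, then $(x+g)_+=P_{K(d)}(x)$. Indeed, $(x+g)_+$ minimizes $\|y-x-g\|_2^2$ over $y\in C_2$, and on $K(d)$ this function differs from $\|y-x\|_2^2$ by a constant.

Assume (3) and let $z\in K(d)$. The function $g\mapsto\frac12\|(x+g)_+\|_2^2-\langle z,g\rangle$ is convex, continuous, and differentiable on $M$. It is coercive, because $\|(x+g)_+\|_2\ge\|g\|_2/\beta_2(\Lambda)-\|x\|_2$. At a minimizer, $(x+g)_+-z$ is orthogonal to $M$, so $(x+g)_+\in K(d)$. This proves (4), and (4) implies (5).

Now assume (5). Let $\rho(d)=\inf\{\|y\|_2\mid y\in K(d)\}$, with $\inf\varnothing=\infty$. This function is convex and, by weak compactness, lower semicontinuous. The set of minimal interpolants is

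$$S=\bigcap_{n\ge1}\{y\in C_2\mid \rho(Ay)-\|y\|_2>-1/n\}.$$

It is a $G_\delta$ subset of $C_2$, and hence a Baire space. By (5) it is the union of the sets $S_n=\{g_+\mid g\in M,\ \|g\|_2\le n\}$.

Each $S_n$ is closed. For if $(g_j)_+\to y$ in norm and $g_j\to g$ weakly, then $g\le y$ and $\langle g-y,y\rangle=0$, whence $y=g_+$. Thus there are $n$, $y_0\in S$, and $\delta>0$ such that $y\in S_n$ whenever $y\in S$ and $\|y-y_0\|_2<\delta$.

Put $d_0=Ay_0$, and let $d$ be admissible with $\|d-d_0\|<\delta^2/(8n)$. For $0\le t\le1$, let $y_t$ be the minimal interpolant of $d_t=(1-t)d_0+td$. The function $\rho(d_t)$ is finite, convex, and lower semicontinuous on $[0,1]$, and so continuous. If $t_j\to t$, every weak cluster point of $y_{t_j}$ lies in $K(d_t)$ and has norm at most $\rho(d_t)$, so it equals $y_t$. As the norms converge, $t\mapsto y_t$ is continuous.

Whenever $\|y_t-y_0\|_2<\delta$, we may write $y_t=(g_t)_+$ with $g_t\in M$ and $\|g_t\|_2\le n$, and then

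$$\|y_t-y_0\|_2^2\le\langle g_t-g_0,\,y_t-y_0\rangle\le2n\|d_t-d_0\|<\delta^2/4.$$

By continuity, $\|y_1-y_0\|_2<\delta/2$. Hence $\rho\le\|y_0\|_2+\delta$ on a dense subset of a ball about $d_0$. By lower semicontinuity the bound holds on the whole ball, which proves (1). ∎

The next examples give the two classical sufficient conditions, and a set for which all the statements fail.

**Example 2.1.** Suppose $\Lambda$ is a $\Lambda(p_0)$-set, so that $\|g\|_{p_0}\le c\|g\|_1$ on $\mathcal T_\Lambda$. Since $\|g\|_1=2\|g_+\|_1$, we get $\beta_p(\Lambda)\le2c$ for $1<p\le p_0$.

**Example 2.2.** Suppose some probability measure $\mu$ has $\hat\mu=0$ on $\Lambda$ and has mass $a>0$ at the origin. This means that $\Lambda$ is not a van der Corput set [17]. Then $y_++a^{-1}y_-*(\mu-a\delta_0)$ is nonnegative and has the same data as $y$. So $AC_q=Y_q$ for every $q$.

**Example 2.3.** Let $F_n$ be the Fejér kernel. The polynomial $g=1-F_n$ has mean zero and $\|g_+\|_p\le1$, while $\|g_-\|_p\to\infty$ as $n\to\infty$. Hence $\mathbf Z\setminus\{0\}$ has no interior data points for any $q$.

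There is a third sufficient condition, which applies at isolated exponents.

**Definition.** Let $r$ be odd. A symmetric set $B\subset\mathbf Z^m$ is *$r$-free* if $a_1+\cdots+a_r\ne0$ for all $a_1,\ldots,a_r\in B$, repetitions being allowed.

Since pairs $a,-a$ can be appended to a zero sum, an $r$-free set is $r'$-free for all odd $r'\le r$.

**Proposition 2.1.** *Let $p\ge3$ be an odd integer. If $\Lambda$ is $p$-free, then $\beta_p(\Lambda)=2^{1/p}$. If $\Lambda\setminus F$ is $p$-free for some finite symmetric set $F$, then $\beta_p(\Lambda)<\infty$.*

**Proof.** If $\operatorname{spec}g$ is $p$-free, then $\int g^p=0$, so $\|g\|_p^p=2\|g_+\|_p^p$. For the second statement, write $g=g_0+g_1$ with spectra in $F$ and $\Lambda\setminus F$, respectively. Then

$$\|g_0\|_\infty\le|F|\,\|g\|_1\le2|F|\,\|g_+\|_p,$$

$$\|g_1\|_p=2^{1/p}\|(g_1)_+\|_p\le2^{1/p}(\|g_+\|_p+\|g_0\|_p).$$

Together these bound $\|g\|_p$ by a multiple of $\|g_+\|_p$. ∎

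For instance, $\{\pm n^k\mid n\ge1\}$ is $3$-free for $k\ge3$ by Fermat's last theorem [19]. So every real function in $L_{3/2}$ has the same Fourier coefficients at the nonzero cubes as some nonnegative function in $L_{3/2}$. The rest of the paper shows that such an argument cannot be carried over to any other exponent.

## 3. Approximation in Gauss Space

Let $\gamma$ be the standard Gaussian measure on $\mathbf R$. Define the Hermite polynomials by $e^{zt-z^2/2}=\sum_lH_l(t)z^l/l!$. For $L\ge0$, let $\Pi_{\le L}$ and $\Pi_{>L}$ be the complex linear spans of $\{H_l\mid l\le L\}$ and $\{H_l\mid l>L\}$. We shall approximate the functions

$$v_{u,\xi}(t):=\exp\Big(\frac{ut}p-\frac{u^2}{2p}+i\xi t\Big),\qquad u,\xi\in\mathbf R,$$

which have norm one in $L_p(\gamma)$. The degrees required are governed by the quadratic forms

$$E_\sigma(u,\xi):=\frac{u^2}{2\sigma}+\frac{\sigma\xi^2}2,\qquad\sigma>0.$$

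For the general theory of approximation with a Gaussian weight, see [14]. For the duality between the spaces $\Pi_{\le L}$ and $\Pi_{>L}$, see [11].

Fix $\sigma>0$ and put $D=d/dt$. The operator $\mathcal H=-\frac\sigma2D^2+\frac{t^2}{2\sigma}$ has an orthonormal basis of real eigenfunctions $h_0,h_1,\ldots$ in $L_2(\mathbf R)$. Here $\mathcal Hh_l=(l+\frac12)h_l$, and $h_l$ is $e^{-t^2/2\sigma}$ times a polynomial of degree $l$. The first lemma is a form of the familiar localization of wave packets.

**Lemma 3.1.** *Fix a Schwartz function $\varphi$, numbers $u,\xi\in\mathbf R$, and $\eta>0$. Expand*

$$\varphi_\tau(t):=\varphi(t-\tau u)e^{i\tau\xi t}=\sum_lc_l(\tau)h_l(t),$$

*and let $J_\tau=\{l\ge0\mid |l-\tau^2E_\sigma(u,\xi)|\ge\eta\tau^2\}$. Then*

$$\sum_{l\in J_\tau}|c_l(\tau)|\,\|h_l\|_{L_p(\mathbf R)}\to0\qquad\text{as }\tau\to\infty.$$

**Proof.** We have $\frac\sigma2\|h_l'\|_2^2+\frac1{2\sigma}\|th_l\|_2^2=l+\frac12$. Combining this with the inequalities

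$$\|h\|_\infty^2\le2\|h\|_2\|h'\|_2,\qquad\|h\|_1^2\le\pi(\|h\|_2^2+\|th\|_2^2),$$

we obtain $\|h_l\|_{L_p(\mathbf R)}\le c(l+1)$.

Write $E=E_\sigma(u,\xi)$ and $T=\mathcal H-i\sigma\tau\xi D+\tau ut/\sigma$. Direct differentiation gives $(\mathcal H-\tau^2E)\psi_\tau=(T\psi)_\tau$ for every Schwartz function $\psi$. Applying this four times, we find for $\tau\ge1$ that

$$\sum_l(l+\tfrac12-\tau^2E)^8|c_l(\tau)|^2=\|T^4\varphi\|_2^2\le c\tau^8.$$

For large $\tau$ and $l\in J_\tau$ we have $|l+\frac12-\tau^2E|\ge c(l+\tau^2)$. The Cauchy–Schwarz inequality now yields

$$\sum_{l\in J_\tau}(l+1)|c_l(\tau)|\le c\tau^4\Big(\sum_{l\ge0}(l+\tau^2)^{-6}\Big)^{1/2}\le c/\tau.\qquad∎$$

In the next lemma both approximations take place in $L_p(\gamma)$, but the first threshold involves $p$ and the second involves $q$.

**Lemma 3.2.** *Let $u,\xi\in\mathbf R$ and $\alpha>0$. As $\tau\to\infty$, with distances measured in $L_p(\gamma)$:*

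1. *if $\alpha>E_p(u,\xi)$, then $\operatorname{dist}(v_{\tau u,\tau\xi},\Pi_{\le\alpha\tau^2})\to0$;*
2. *if $\alpha<E_q(u,\xi)$, then $\operatorname{dist}(v_{\tau u,\tau\xi},\Pi_{>\alpha\tau^2})\to0$.*

**Proof.** Take $\varphi(t)=e^{-t^2/2p}$ and write $v=v_{\tau u,\tau\xi}$. Then $v\varphi=\varphi_\tau$. Multiplication by $\varphi$ is a constant multiple of an isometry from $L_p(\gamma)$ onto $L_p(\mathbf R)$. For either choice of $\sigma$ below, put

$$f=\varphi^{-1}\sum_{l\le\alpha\tau^2}c_l(\tau)h_l.$$

(1) Take $\sigma=p$. Then $f\in\Pi_{\le\alpha\tau^2}$, and by Lemma 3.1,

$$\|v-f\|_{L_p(\gamma)}\le c\sum_{l>\alpha\tau^2}|c_l(\tau)|\,\|h_l\|_{L_p(\mathbf R)}\to0.$$

(2) Take $\sigma=q$. This time Lemma 3.1 gives $\|f\|_{L_p(\gamma)}\to0$. If $P\in\Pi_{\le\alpha\tau^2}$, then $Pe^{-t^2/2q}$ lies in the span of the $h_l$ with $l\le\alpha\tau^2$. Since $1/p+1/q=1$, it follows that

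$$\int(v-f)P\,d\gamma=\frac1{\sqrt{2\pi}}\int\Big(\sum_{l>\alpha\tau^2}c_l(\tau)h_l\Big)Pe^{-t^2/2q}\,dt=0.$$

Polynomials are dense in $L_p(\gamma)$, so we may choose polynomials converging to $v-f$. Their Hermite coefficients of index at most $\alpha\tau^2$ tend to zero and may be deleted. Thus $v-f$ lies in the closure of $\Pi_{>\alpha\tau^2}$, and (2) follows. ∎

To return to trigonometric polynomials, we use the passage from symmetric functions to Hermite polynomials, as in Beckner [4]. For $s\in\mathbf T^N$ put

$$X_j=\sqrt{2/N}\cos s_j,\qquad G_N=X_1+\cdots+X_N.$$

Let $e_l$ be the $l$th elementary symmetric function of $X_1,\ldots,X_N$. *Every frequency of $e_l$ has exactly $l$ nonzero coordinates.* For a polynomial $Q=\sum a_lH_l$, set $Q^{(N)}=\sum a_l\,l!\,e_l$.

**Lemma 3.3.** *Let $Q$ be a polynomial, and let $v$ be continuous with $|v(t)|\le ce^{c|t|}$. Then*

$$\lim_{N\to\infty}\|Q^{(N)}-v\circ G_N\|_{L_p(\mathbf T^N)}=\|Q-v\|_{L_p(\gamma)}.$$

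**Proof.** For real $a$ we have $\int e^{aG_N}\le e^{a^2/2}$. The central limit theorem and uniform integrability therefore give $\|(Q-v)\circ G_N\|_p\to\|Q-v\|_{L_p(\gamma)}$. It remains to show that $\|l!\,e_l-H_l\circ G_N\|_p\to0$ for each $l$.

Let $S_k=\sum_jX_j^k$. The formal identity

$$\sum_le_lz^l=\exp\Big(\sum_{k\ge1}(-1)^{k-1}S_kz^k/k\Big)$$

expresses $l!\,e_l$ as a polynomial in $S_1,\ldots,S_l$ that does not depend on $N$. This polynomial reduces to $H_l(S_1)$ when $S_2=1$ and $S_3=S_4=\cdots=0$.

Now each moment of $S_1=G_N$ is bounded in $N$. The function $S_2$ lies between $0$ and $2$ and tends to $1$ in probability. For $k\ge3$, we have $|S_k|\le N(2/N)^{k/2}\to0$. Hölder's inequality completes the proof. ∎

## 4. Removal of Additive Relations

We begin with a single relation. The device of excluding a zero sum by counting nonzero coordinates is familiar from constructions such as that of Kříž [13]. Here Lemma 3.2 supplies exactly the counts that are needed.

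**Lemma 4.1.** *Let $k\ge2$, and let $n_1,\ldots,n_k$ be nonzero integers. Assume that $k\ne p$, or that the $|n_j|$ are not all equal. Then for each $\varepsilon>0$ there exist an integer $N$, real continuous functions $w\ge0$ and $\psi$ on $\mathbf T^N$ with $\|w\|_p=1$, real numbers $\theta_1,\ldots,\theta_k$, and complex trigonometric polynomials $w_1,\ldots,w_k$ on $\mathbf T^N$ such that:*

1. *$\sum n_j\theta_j=0$;*
2. *$\|w_j-we^{i\theta_j\psi}\|_p<\varepsilon$ for each $j$;*
3. *$\sum n_j\mu_j\ne0$ whenever $\mu_j\in\operatorname{spec}w_j$ for each $j$.*

**Proof.** We may assume that $|n_1|$ is the least of the $|n_j|$. We first find real numbers $u,\xi_1,\ldots,\xi_k$ with

$$\sum_{j=1}^kn_j\xi_j=0\qquad\text{and}\qquad E_q(u,\xi_1)>\sum_{j=2}^kE_p(u,\xi_j).\tag{4.1}$$

*Case 1.* $k<p$.

Take $u=1$ and all $\xi_j=0$. Then

$$E_q(1,0)=\frac{p-1}{2p}>\frac{k-1}{2p}=(k-1)E_p(1,0).$$

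*Case 2.* $k\ge p$.

Put $\kappa=n_1^{-2}\sum_{j\ge2}n_j^2$. Then $\kappa\ge k-1\ge p-1$. By hypothesis one of these inequalities is strict, so $\kappa>p-1=p/q$. Take $u=0$, $\xi_1=-\kappa n_1$, and $\xi_j=n_j$ for $j\ge2$. Then $\sum n_j\xi_j=0$ and

$$E_q(0,\xi_1)=\tfrac q2\kappa^2n_1^2>\tfrac p2\kappa n_1^2=\sum_{j\ge2}E_p(0,\xi_j).$$

This establishes (4.1). Now choose $\alpha_j>E_p(u,\xi_j)$ for $j\ge2$ so that

$$\alpha_1:=\alpha_2+\cdots+\alpha_k<E_q(u,\xi_1).$$

By Lemma 3.2, for some large $\tau$ there are polynomials $Q_1\in\Pi_{>\alpha_1\tau^2}$ and $Q_j\in\Pi_{\le\alpha_j\tau^2}$ $(j\ge2)$ such that

$$\|Q_j-v_{\tau u,\tau\xi_j}\|_{L_p(\gamma)}<\varepsilon\qquad(j=1,\ldots,k).$$

Let $b_N=\|v_{\tau u,0}\circ G_N\|_p$. Lemma 3.3 with $Q=0$ shows that $b_N\to1$. Set

$$w=b_N^{-1}\,v_{\tau u,0}\circ G_N,\qquad\psi=G_N,\qquad\theta_j=\tau\xi_j,\qquad w_j=b_N^{-1}Q_j^{(N)}.$$

Then (1) holds, and (2) holds for large $N$ by Lemma 3.3. Finally, $n_1\mu_1$ has more than $\alpha_1\tau^2$ nonzero coordinates, whereas $\sum_{j\ge2}n_j\mu_j$ has at most $\alpha_1\tau^2$. This gives (3). ∎

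Lemma 4.1 will be applied to the minimal relations in a spectrum.

**Definition.** A *circuit* is a minimal linearly dependent set $\{b_1,\ldots,b_k\}\subset\mathbf Z^m\setminus\{0\}$ that is not of the form $\{b,-b\}$. It satisfies a relation $\sum n_jb_j=0$, unique up to sign, in which the $n_j$ are nonzero integers with greatest common divisor one. The circuit is *rigid* if $k=p$ and all $|n_j|=1$.

A circuit has $k\ge2$ and never contains both $b$ and $-b$. The coefficients of a nonrigid circuit satisfy the hypothesis of Lemma 4.1.

**Lemma 4.2.** *Let $r$ be odd, and assume that $p\notin\{3,5,\ldots,r\}$. If $a_1,\ldots,a_r\in\mathbf Z^m\setminus\{0\}$ have sum zero, then the set $B=\{a_1,\ldots,a_r\}$ contains a nonrigid circuit.*

**Proof.** Suppose every circuit in $B$ is rigid. The size of such a circuit equals $p$ and is at most $r$, so it is even. Thus every minimal dependent subset of $B$, including a pair $\{b,-b\}$, carries a relation with an even number of coefficients, all equal to $\pm1$.

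Call an integer relation $\sum_{a\in B}z_aa=0$ *odd* if $\sum z_a$ is odd. One exists by hypothesis; choose one with minimal support. Its support contains a minimal dependent set. Subtracting a suitable integer multiple of the relation on that set removes a point from the support, and it does not change the parity of $\sum z_a$. This contradicts minimality. ∎

The next lemma removes all nonrigid circuits from a spectrum at once, at the cost of adding variables. A frequency $(a,\mu)\in\mathbf Z^m\times\mathbf Z^N$ is said to *lie over* $a$.

**Lemma 4.3.** *Let $g$ be a real trigonometric polynomial on $\mathbf T^m$ with spectrum $B$, where $0\notin B$, and let $\delta>0$. Then there is a real trigonometric polynomial $\tilde g$ on some torus $\mathbf T^m\times\mathbf T^N$ such that:*

1. *every frequency of $\tilde g$ lies over a point of $B$;*
2. *if $\{b_1,\ldots,b_k\}\subset B$ is a nonrigid circuit with relation $\sum n_jb_j=0$, and $\tilde b_j\in\operatorname{spec}\tilde g$ lies over $b_j$ for each $j$, then $\sum n_j\tilde b_j\ne0$;*
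3. *$\big|\,\|\tilde g_\pm\|_p-\|g_\pm\|_p\big|<\delta$ for both signs.*

**Proof.** Let $\mathcal Z$ be the finite set of nonrigid circuits in $B$. If it is empty, take $\tilde g=g$. Otherwise fix $\varepsilon>0$. For each $Z=\{b_1,\ldots,b_k\}\in\mathcal Z$, let $N_Z$, $w^Z$, $\psi^Z$, $\theta_j^Z$, and $w_j^Z$ be given by Lemma 4.1.

Every real linear relation among the $b_j$ is a multiple of $(n_j)$, and $\sum n_j\theta_j^Z=0$. Hence there is $\omega^Z\in\mathbf R^m$ with $b_j\cdot\omega^Z=\theta_j^Z$ for all $j$. For $a\in B$, choose trigonometric polynomials $W_a^Z$ on $\mathbf T^{N_Z}$ with

$$\|W_a^Z-w^Ze^{i(a\cdot\omega^Z)\psi^Z}\|_p<\varepsilon,\qquad W_{-a}^Z=\overline{W_a^Z},\qquad W_{b_j}^Z=w_j^Z.\tag{4.2}$$

These requirements are consistent because $Z$ contains no opposite pair. For the elements of $B$ outside $Z\cup(-Z)$, we use only the density of trigonometric polynomials.

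With a separate variable $s_Z\in\mathbf T^{N_Z}$ for each circuit, define

$$\tilde g(t,s)=\sum_{a\in B}\hat g(a)e^{ia\cdot t}\prod_{Z\in\mathcal Z}W_a^Z(s_Z).$$

This polynomial is real and satisfies (1). In (2), the component of $\sum n_j\tilde b_j$ belonging to the variable of the given circuit is nonzero by Lemma 4.1(3).

To verify (3), compare $\tilde g$ with

$$g^*(t,s)=\Big(\prod_Zw^Z(s_Z)\Big)\,g\Big(t+\sum_Z\psi^Z(s_Z)\,\omega^Z\Big).$$

The factors $w^Z$ are nonnegative and have norm one. Integrating first in $t$ therefore gives $\|g_\pm^*\|_p=\|g_\pm\|_p$. The norm of a product of functions of separate variables is the product of their norms, so (4.2) yields

$$\|\tilde g-g^*\|_p\le\big((1+\varepsilon)^{|\mathcal Z|}-1\big)\sum_{a\in B}|\hat g(a)|.$$

For small $\varepsilon$ this is less than $\delta$, and (3) follows. ∎

The spectrum of $\tilde g$ will in general contain new circuits. Nevertheless, repeating the construction eliminates all odd zero sums of a given length.

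**Theorem 4.1.** *Let $r\ge3$ be odd, and let $1<p<\infty$ with $p\notin\{3,5,\ldots,r\}$. For each real trigonometric polynomial $g$ on $\mathbf T$ with mean zero, and each $\delta>0$, there is a real trigonometric polynomial $f$ on $\mathbf T$ with $r$-free spectrum such that*

$$\big|\,\|f_+\|_p-\|g_+\|_p\big|<\delta\qquad\text{and}\qquad\big|\,\|f_-\|_p-\|g_-\|_p\big|<\delta.$$

*In particular, $\|f\|_p/\|f_+\|_p$ is unbounded among nonzero real polynomials with $r$-free spectrum.*

**Proof.** Starting with $g_0=g$, apply Lemma 4.3 $r$ times, with tolerance $\delta/(2r)$, to obtain $g_1,\ldots,g_r$. None of these polynomials has the frequency $0$.

We claim that $\operatorname{spec}g_r$ is $r$-free. Suppose instead that it contains $a_1^{(r)},\ldots,a_r^{(r)}$ with sum zero. By successive projection we obtain frequencies $a_j^{(l)}\in\operatorname{spec}g_l$ with $\sum_ja_j^{(l)}=0$ for $0\le l\le r$. Let

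$$V_l=\Big\{z\in\mathbf Q^r\ \Big|\ \sum_jz_ja_j^{(l)}=0\Big\}.$$

Clearly $V_{l+1}\subset V_l$. By Lemma 4.2, some of the $a_j^{(l)}$ form a nonrigid circuit. The coefficients of its relation, completed by zeros, give a vector in $V_l$. By Lemma 4.3(2), this vector is not in $V_{l+1}$. Thus the dimension drops at each of the $r$ steps, and $V_r=\{0\}$. But $(1,\ldots,1)\in V_r$, and this contradiction proves the claim.

Let $\mathbf T^m$ be the domain of $g_r$. For a large integer $L$, put

$$f(t)=g_r(t,Lt,\ldots,L^{m-1}t).$$

For each fixed $a\in\mathbf Z^m\setminus\{0\}$, we have $a\cdot(1,L,\ldots,L^{m-1})\ne0$ once $L$ is large. Applying this to the finitely many $r$-term sums from $\operatorname{spec}g_r$ shows that $\operatorname{spec}f$ is $r$-free for large $L$. The same observation shows that

$$\int_{\mathbf T}\Phi(t,Lt,\ldots,L^{m-1}t)\to\int_{\mathbf T^m}\Phi$$

for trigonometric polynomials $\Phi$, and hence for all continuous $\Phi$. Taking $\Phi=((g_r)_\pm)^p$ gives the required estimates. The last statement follows on choosing $g$ as in Example 2.3. ∎

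By Proposition 2.1, the theorem is false at each of the excluded exponents.

## 5. The Exponents with Interior Data Points

We can now prove the main result. If $r\ge3$ is an odd integer or $r=\infty$, let $O_r$ denote the set of odd integers $j$ with $3\le j\le r$.

**Theorem 5.1.** *Let $r\ge3$ be an odd integer or $r=\infty$. There is a frequency set $\Lambda$, which is $r$-free when $r$ is finite, such that for $1<q<\infty$,*

$$AC_q\text{ has an interior point}\quad\Longleftrightarrow\quad\frac q{q-1}\in O_r.$$

*In particular, for $r=\infty$, interior data points exist exactly when $q=\frac32,\frac54,\frac76,\ldots$.*

**Proof.** For $k\ge1$, put $r_k=r$ if $r$ is finite and $r_k=2k+1$ otherwise. Consider the compact sets

$$I_k=\{p\in[1+1/k,\,k+1]\mid\operatorname{dist}(p,O_r)\ge1/k\}.$$

They are nonempty and increasing, and their union is $(1,\infty)\setminus O_r$.

For each $p\in I_k$, Theorem 4.1 provides a real polynomial $f$ with $r_k$-free spectrum and $\|f\|_p>k\|f_+\|_p$. For this $f$, the inequality persists on a neighborhood of $p$. Hence finitely many polynomials serve for all $p\in I_k$. List the polynomials chosen for $k=1,2,\ldots$ in that order as $f_1,f_2,\ldots$. Then

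$$\sup_j\frac{\|f_j\|_p}{\|(f_j)_+\|_p}=\infty\qquad\text{for every }p\in(1,\infty)\setminus O_r.\tag{5.1}$$

Moreover, $B_j=\operatorname{spec}f_j$ is $\rho_j$-free, where the odd integers $\rho_j$ are nondecreasing. They all equal $r$ if $r$ is finite, and they tend to infinity otherwise.

Choose positive integers $m_j$ such that $m_j$ divides $m_{j+1}$ and

$$m_{j+1}>\rho_jm_j\max B_j.\tag{5.2}$$

Set $\Lambda=\bigcup_jm_jB_j$. The polynomial $f_j(m_jt)$ belongs to $\mathcal T_\Lambda$ and has the same distribution as $f_j$. So (5.1) gives $\beta_p(\Lambda)=\infty$ for $p\notin O_r$.

We next show that $\bigcup_{j\ge J}m_jB_j$ is $\rho_J$-free for each $J$. Suppose $\rho_J$ of its elements have sum zero, and let $m_jB_j$ be the lowest block that contributes. The sum of the terms from this block is divisible by $m_{j+1}$, since all other terms are. By (5.2) its absolute value is less than $m_{j+1}$, so it is zero. Removing these terms and repeating, we see that the terms from each block have sum zero. Some block $m_jB_j$ contributes an odd number of terms, and this number is at most $\rho_J\le\rho_j$. This is impossible, because $B_j$ is $\rho_j$-free.

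In particular, $\Lambda$ is $r$-free when $r$ is finite. If $p\in O_r$, choose $J$ with $\rho_J\ge p$. Then $\Lambda$ becomes $p$-free after removal of a finite symmetric set, and $\beta_p(\Lambda)<\infty$ by Proposition 2.1. The result now follows from Theorem 2.1. ∎

Together with Proposition 2.1, this determines at which exponents the absence of odd zero sums forces interior data points.

**Corollary 5.1.** *Let $r\ge3$ be odd and $1<q<\infty$. Every $r$-free frequency set has interior data points in $Y_q$ if and only if $q\in\{\frac32,\frac54,\ldots,\frac r{r-1}\}$.*

For the Hilbert space problem we obtain the following.

**Corollary 5.2.** *For each odd $r\ge3$ there is an $r$-free frequency set with these properties:*

1. *every $d\in Y_2$ has a nonnegative interpolant $z\in L_{3/2}$ with $\|z\|_{3/2}\le2^{1/3}\|d\|$;*
2. *the data having a nonnegative interpolant in $L_2$ form a set of the first category in $Y_2$;*
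3. *for some $d\in AC_2$, the element of minimal norm in $K(d)$ is not of the form $(A^*\lambda)_+$ with $\lambda\in Y_2$.*

**Proof.** Take the set given by Theorem 5.1. It is $3$-free, so (1) follows from Proposition 2.1 and Theorem 2.1 applied to $y=A^*d$. The cone $AC_2$ has empty interior, and it is the union of the weakly compact sets $A\{y\in C_2\mid\|y\|_2\le n\}$. This gives (2). Statement (3) follows from Theorem 2.2. ∎

## 6. Final Remarks

Theorem 4.1 has a consequence for graphs. For large $n$, the circulant matrix of order $n$ with eigenvalues $f(2\pi j/n)$ is a Hermitian weighted adjacency matrix of a graph with no odd cycle of length at most $r$. Passing to Riemann sums, we see that for such weighted graphs the ratio of the negative to the positive $p$-energy is unbounded whenever $p\in(1,\infty)\setminus\{3,5,\ldots,r\}$. (These energies are the sums of $|\lambda|^p$ over the negative and the positive eigenvalues.) By contrast, Elphick, Tang, and Zhang [10] bound this ratio in terms of the chromatic number for every $p>1$.

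We have not described all subsets of $(1,\infty)$ that occur as the set of exponents with interior data points. For example, we do not know whether interior data points can exist for $q=\frac54$ but not for $q=\frac32$, or for $q=2$ alone. Nor do we know whether the cubes have interior data points in Hilbert space. Corollary 5.1 shows that this cannot follow from their being $3$-free alone.

## References

1. N. Alon (1994): *Explicit Ramsey graphs and orthonormal labelings.* Electron. J. Combin., **1**:R12.
2. N. Alon, N. Kahale (1998): *Approximating the independence number via the $\vartheta$-function.* Math. Programming, **80**:253–264.
3. G. F. Bachelis (1973): *On the upper and lower majorant properties in $L^p(G)$.* Quart. J. Math. Oxford (2), **24**:119–128.
4. W. Beckner (1975): *Inequalities in Fourier analysis.* Ann. of Math., **102**:159–182.
5. A. Bonami, Sz. Gy. Révész (2008): *Failure of Wiener's property for positive definite periodic functions.* C. R. Math. Acad. Sci. Paris, **346**:39–44.
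6. J. Bourgain (1989): *Bounded orthogonal systems and the $\Lambda(p)$-set problem.* Acta Math., **162**:227–245.
7. C. K. Chui, F. Deutsch, J. D. Ward (1990): *Constrained best approximation in Hilbert space.* Constr. Approx., **6**:35–64.
8. F. Deutsch, W. Li, J. D. Ward (1997): *A dual approach to constrained interpolation from a convex subset of Hilbert space.* J. Approx. Theory, **90**:385–414.
9. S. W. Drury (1974): *The Fatou–Zygmund property for Sidon sets.* Bull. Amer. Math. Soc., **80**:535–538.
10. C. Elphick, Q. Tang, S. Zhang (2025): *A spectral lower bound on chromatic numbers using $p$-energy.* arXiv:2504.01295.
11. A. Eskenazis, P. Ivanisvili (2020): *Sharp growth of the Ornstein–Uhlenbeck operator on Gaussian tail spaces.* arXiv:2011.01359.
12. T. Kamae, M. Mendès France (1978): *Van der Corput's difference theorem.* Israel J. Math., **31**:335–342.
13. I. Kříž (1987): *Large independent sets in shift-invariant graphs.* Graphs Combin., **3**:145–158.
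14. D. S. Lubinsky (2007): *A survey of weighted polynomial approximation with exponential weights.* Surv. Approx. Theory, **3**:1–105.
15. C. A. Micchelli, P. W. Smith, J. Swetits, J. D. Ward (1985): *Constrained $L_p$ approximation.* Constr. Approx., **1**:93–102.
16. C. A. Micchelli, F. Utreras (1988): *Smoothing and interpolation in a convex subset of a Hilbert space.* SIAM J. Sci. Statist. Comput., **9**:728–746.
17. H. L. Montgomery (1994): Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis. Providence, RI: American Mathematical Society.
18. W. Rudin (1960): *Trigonometric series with gaps.* J. Math. Mech., **9**:203–227.
19. A. Wiles (1995): *Modular elliptic curves and Fermat's last theorem.* Ann. of Math., **141**:443–551.
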